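# How Far Constraints Can Be Sieved Out in Non-Degenerate Scenario Optimization, with a Worst-Case Power Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario program replaces a chance constraint by sampled constraints, and a small number of support constraints certifies a low risk. Picallo and Dörfler proposed to spend this margin by removing $R$ out of $N+R$ constraints, all of which the new solution must violate. Their theorem multiplies the failure probability $\beta$ of the guarantee without removals by $\binom{N+R}{R}$. We determine how far a good removal rule can improve on this, for convex programs with i.i.d. scenarios and unique, non-degenerate solutions. One explicit rule preserves *every* guarantee, with a failure probability bounded by a binomial tail that is at most $\beta\sum_{j\le R}\ln^j(1/\beta)/j!$. No rule achieves a smaller bound for all guarantees. We also consider programs that have exactly $k$ support constraints with probability at least $1-\beta$. We find the worst-case probability that no removal preserves this number, exactly for $k=1$ and within a factor $1+R/k$ otherwise. The worst cases are linearized optimal power flow problems on a radial feeder.

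## I. Introduction

Decisions under uncertainty are often required to be feasible with high probability, while the distribution of the uncertainty is known only through data. The scenario approach [2], [3] enforces one constraint per observation, and bounds the risk that the solution violates a new one.

Two refinements make it less conservative. Some constraints can be discarded to lower the cost [4]. The risk can also be judged from the observed number of support constraints instead of the number of variables [5], [6]. Picallo and Dörfler [1] combined the two: when few support constraints are observed, they sieve out constraints and certify the new solution. They left the derivation of tighter bounds as future work.

Their combinatorial factor also appears in the compression bound of [7]. Sharper risk bounds are known for particular schemes, such as randomized selection [8] and cascaded removal of support sets [9], [10]. The cascade need not violate the constraints it removes. Most recently, [11] gives sharp bounds at the observed complexity, and applies them to optimal and sequential discarding. These results concern the risk. We know of none that says whether the small number of support constraints, on which sieving relies, survives the removal.

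Two questions follow. How much confidence must be lost when $R$ violated constraints are removed in the best possible way? And how many removals does a small number of support constraints really allow? For programs with unique, non-degenerate solutions, we answer the first exactly: the loss, uniformly over all guarantees, is that of a one-dimensional program. For the second, we obtain nearly matching bounds. Suppose that $N$ is large and that $k$ support constraints occur with probability $1-\beta$, with $\beta$ small. In the worst case, about $\ln(1/\beta)$ removals are possible if $k=1$, and of the order of $\sqrt{k}$ if $k$ is large and $\beta$ is fixed. Beyond that point, every removal can drive the true risk close to one, so a better certificate cannot help.

In power systems, few support constraints are common. Between three and five have been reported for a dispatch problem with 864 variables, see [12]. Our worst cases are instances of the optimal power flow model of [1], so the structure of that model does not avoid these limits.

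Section II fixes the notation and recalls earlier results. Section III states the new theorems and illustrates them. Section IV builds the power network, and Section V concludes. The proofs are in the appendices.

## II. Definitions and earlier results

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal X_\delta$, $\delta\in\Delta$, be closed convex sets, and let $\delta^{(1)},\delta^{(2)},\dots$ be i.i.d. scenarios. For a finite index set $G$, let

$$x_G=\arg\min_{x\in\mathcal X}c^Tx\quad\text{s.t. } x\in\bigcap_{i\in G}\mathcal X_{\delta^{(i)}},\qquad J(G)=c^Tx_G. \tag{1}$$

The risk of $x$ is $V(x)=P(x\notin\mathcal X_\delta)$. The support constraints of $G$ form the set $S(G)=\{i\in G: J(G\setminus\{i\})<J(G)\}$. As usual, measurability is taken for granted.

**Assumption 1 (uniqueness and non-degeneracy).** For every finite $G$, including $G=\emptyset$, with probability one the solution $x_G$ exists, is unique, and equals $x_{S(G)}$.

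This assumption is in force throughout. Almost surely it holds for all subsets of a sample at once. Uniqueness gives a fact that we use repeatedly:

$$x_G\text{ satisfies all scenarios in }H,\quad J(G)\le J(H)\quad\Longrightarrow\quad x_G=x_H. \tag{2}$$

### A. Guarantees without removal [5]

**Definition 1 (failure event).** A failure event is a measurable set $\mathcal E\subseteq\Delta^N$ that is invariant under permutations. A guarantee is an inequality $P^N(\mathcal E)\le\beta$.

The standard example is the following.

**Theorem 1 ([5]).** Let $N>d$ and $\beta\in(0,1)$. For $k=0,\dots,d$, the equation

$$\frac{\beta}{N+1}\sum_{m=k}^N\binom mk(1-\epsilon)^{m-k}=\binom Nk(1-\epsilon)^{N-k} \tag{3}$$

has a single root $\epsilon(k,\beta)$ in $(0,1)$. For $G=\{1,\dots,N\}$, we have $P\big(V(x_G)>\epsilon(|S(G)|,\beta)\big)\le\beta$.

Other failure events are that the risk leaves a two-sided interval, as in [6], or that the number of support constraints exceeds a threshold.

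### B. Guarantees after removal [1]

As in [1], we draw $\tilde N=N+R$ scenarios and keep $N$ of them.

**Definition 2 (proper sieve).** A sieve is a set $G\subseteq\{1,\dots,\tilde N\}$ of $N$ kept scenarios. It is proper if $x_G$ violates all $R$ removed scenarios.

A removed scenario that is not violated can be put back without changing the solution, so only violated removals lower the cost.

**Theorem 2 ([1]).** In the setting of Theorem 1, let $G$ be chosen by any rule that almost surely returns a proper sieve. Then

$$P\Big(V(x_G)>\epsilon\big(|S(G)|,\ \beta/\tbinom{N+R}{R}\big)\Big)\le\beta .$$

This is the form derived in the appendix of [1], with $\binom mk$ inside the sum. It says that sieving multiplies the failure probability of Theorem 1 by at most $\binom{N+R}{R}$.

## III. Limits of discarding constraints given support constraints

Write $B_{n,j}(p)=\sum_{i<j}\binom ni p^i(1-p)^{n-i}$. From now on $1\le k<N$, $R\ge1$ and $\beta\in(0,1)$. Define

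$$\Phi_k(\beta)=B_{N+R,\,k+R}(p),\qquad\text{where }p\in(0,1)\text{ solves }B_{N,k}(p)=\beta. \tag{4}$$

This function is continuous and increasing in $\beta$. For $k=1$ we have $p=1-\beta^{1/N}$.

The first result is a lower bound. It concerns all proper sieves at once, so it also applies to rules that know the distribution.

**Theorem 3 (lower bound).** Let $\eta\in(0,1)$, and let $p$ be as in (4). There is a linear program in $2\lceil\tilde N^2/\eta\rceil+1$ variables that satisfies Assumption 1 and has the following properties.

- (a) With probability at least $1-\beta-\eta$, the solution with $N$ scenarios has exactly $k$ support constraints and risk at most $p$.
- (b) With probability at least $\Phi_k(\beta)-\eta$, every proper sieve of $N+R$ scenarios has $N$ support constraints and risk at least $1-\eta$.

The program is given in Section IV, and the proof in Appendix A. For $k=1$, the bound is matched by a rule that builds the kept set from below.

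**Definition 3 (cheapest insertion).** Give each scenario an independent label, uniform on $[0,1]$. Start from $G=\emptyset$, and repeat $N$ times: add to $G$ the index $i\notin G$ with the smallest $J(G\cup\{i\})$, with ties going to the smaller label. Remove the $R$ scenarios that are left.

**Theorem 4 (every guarantee is preserved).** Under Assumption 1, cheapest insertion returns a sieve $G$ with the following properties.

- (a) Almost surely $G$ is proper, unless $x_\emptyset$ violates fewer than $R$ scenarios. In that case $x_G=x_\emptyset$, which has the lowest possible cost.
- (b) For every failure event with $P^N(\mathcal E)\le\beta$,

$$P\big((\delta^{(i)})_{i\in G}\in\mathcal E\big)\ \le\ \Phi_1(\beta)\ \le\ \beta\sum_{j=0}^R\frac{\ln^j(1/\beta)}{j!}. \tag{5}$$

The proof is in Appendix B. The rule does not depend on $\mathcal E$, and the last expression in (5) involves neither $N$ nor $d$.

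No rule that returns proper sieves satisfies (b) with a bound smaller than $\Phi_1(\beta)$. To see this, apply Theorem 3 with $k=1$ and with $\beta-\eta$ in place of $\beta$. Take $\mathcal E=\{|S|\ne1\}$ and let $\eta\to0$.

When there are more support constraints, more removals are possible, and Theorem 3 remains nearly sharp.

**Theorem 5 (persistence of $k$ support constraints).** Let Assumption 1 hold, and let $\mathcal A\subseteq\mathbb R^d$ be measurable. Suppose that, with probability at least $1-\beta$, the solution with $N$ scenarios has exactly $k$ support constraints and lies in $\mathcal A$. Then, with probability at least $1-(1+R/k)\Phi_k(\beta)$, some proper sieve $G$ of $N+R$ scenarios has $|S(G)|=k$ and $x_G\in\mathcal A$.

The proof is in Appendix C. For instance, $\mathcal A$ can be the set of decisions with risk at most $\epsilon$.

The procedure in [1, Sec. IV] stops at a proper sieve with an unchanged number of support constraints. The three theorems tell us how often such a sieve exists. Consider all programs, of any dimension, that satisfy Assumption 1 and whose solution with $N$ scenarios has exactly $k$ support constraints with probability at least $1-\beta$. Let $\Pi_k(\beta)$ be the supremum, over these programs, of the probability that no proper sieve has exactly $k$ support constraints.

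**Corollary 1.** We have $\Pi_1(\beta)=\Phi_1(\beta)$, and in general

$$\Phi_k(\beta)\le\Pi_k(\beta)\le(1+R/k)\,\Phi_k(\beta). \tag{6}$$

*Proof.* For the lower bound, use Theorem 3 with $\beta-\eta$ in place of $\beta$ and let $\eta\to0$. The upper bound is Theorem 5 with $\mathcal A=\mathbb R^d$. For $k=1$, use Theorem 4 with $\mathcal E=\{|S|\neq1\}$. If the returned sieve has a support constraint, then $x_G\ne x_\emptyset$, so it is proper. ∎

To read (6) as a number of removals, let $N\to\infty$. Then $\Phi_k(\beta)\to P(Y<k+R)$, where $Y$ is Poisson with its mean fixed by $P(Y<k)=\beta$.

- For $k=1$ the mean is $\ln(1/\beta)$. The transition therefore occurs near $R=\ln(1/\beta)$, which is about 7 for $\beta=10^{-3}$.
- Next let $k\to\infty$ with $R/\sqrt k\to t$. By the central limit theorem, both sides of (6) tend to $P(Z\le t-z)$, where $Z$ is standard normal and $P(Z>z)=\beta$. For $\beta=10^{-3}$, the failure probability passes $1/2$ near $R=3.1\sqrt k$.

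**Remark 1 (implementation).** Cheapest insertion solves at most $N\tilde N$ programs, and needs no trial and error to make the removed constraints violated. For fixed $\tilde N$, one run gives nested sieves for all $R$. If $R$ is chosen from the data, the bounds (5) must be summed over its candidate values.

**Remark 2 (scope).** Theorem 4 is optimal as a bound for all guarantees. For upper bounds on the risk alone, special schemes such as [8], [9] can give smaller values. We also make no claim that cheapest insertion is close to the best removal in cost. Proposition 1 below shows that the best removal in cost does not satisfy (5).

### A. Illustrative example

Take the example of [1], in which $\|x\|_2\le\delta$ with $\delta$ uniform on $(0,1)$. The only proper sieve removes the $R$ smallest radii. The event $V>\epsilon$ has probability $\beta=(1-\epsilon)^N$ without removal, and $B_{N+R,R+1}(\epsilon)=\Phi_1(\beta)$ after it. Theorem 4 says that no program and no guarantee need lose more confidence than this essentially one-dimensional one.

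For a general program, combine Theorems 1 and 4. With cheapest insertion, Theorem 2 holds with $\binom{N+R}{R}$ replaced by $\beta e^\tau$, where $\tau$ solves $e^{-\tau}\sum_{j\le R}\tau^j/j!=\beta$. Table I compares the two factors at the sample sizes used in [1].

| $N$ | $R$ | Factor in Theorem 2 | Factor for cheapest insertion |
|---|---|---|---|
| 923 | 5 | $5.7\cdot10^{12}$ | $1.4\cdot10^{4}$ |
| 2230 | 17 | $2.5\cdot10^{42}$ | $5.8\cdot10^{11}$ |

*Table I. Rounded factors by which $\beta=10^{-3}$ is divided before solving (3).*

## IV. A worst-case power system

The optimal power flow problem in [1] maximizes the sum of the active and reactive increments $\Delta P,\Delta Q$. With unit no-load voltages, its constraints are

$$V_{\min}\mathbf 1\le|V|+Z_p\Delta P+Z_q\Delta Q\le V_{\max}\mathbf 1,$$

where the voltage profile $|V|$ is uncertain, $V_{\min}=0.95$ and $V_{\max}=1.05$. On a radial feeder, the entries of $Z_p$ and $Z_q$ are the resistance and reactance of the path that two buses share to the substation.

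Fix $\lambda>0$ and $L\ge k$. Our feeder has three parts:

- A trunk with resistance $r=\lambda/(k-\frac12)$ and reactance $2r$ leads to a hub, which controls its reactive power.
- From the hub leave $L$ strong laterals, each with resistance $\lambda$.
- From the hub also leave $L$ weak laterals, each with resistance $4L\lambda$.

Each lateral ends at a generator that can only curtail, so $\Delta P_\ell\le0$. Put $\sigma=0.01$. The controls lower the hub voltage by $\sigma s=-2r\Delta Q-r\sum_\ell\Delta P_\ell$. Let $\sigma y_\ell$ and $\sigma w_\ell$ be the further reductions along the strong and weak laterals, each equal to resistance times curtailment.

In a scenario, all buses are at $V_{\max}$ except the end of one lateral, which is at $V_{\max}+\sigma u$. Its index $\ell$ is uniform on $\{1,\dots,L\}$. Independently of $\ell$:

- With probability $p$ the scenario is *large*: the lateral is strong and $u$ is uniform on $(2,3)$.
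- Otherwise it is *small*: the lateral is weak and $u$ is uniform on $(0,1)$.

This distribution is chosen as a worst case, and is not meant as a model of real loads.

The total increment is $-\sigma/(2\lambda)$ times the objective of the following program:

$$\begin{aligned}\min_{s,y,w\ge0}\quad&\big(k-\tfrac12\big)s+\sum_{\ell=1}^Ly_\ell+\frac1{4L}\sum_{\ell=1}^Lw_\ell\\ \text{s.t.}\quad& s+y_\ell\ge u\quad\text{for each large scenario }(\ell,u),\\ & s+w_\ell\ge u\quad\text{for each small scenario }(\ell,u).\end{aligned} \tag{7}$$

Here $s\ge0$ is the upper voltage limit at the hub. No solution of (7) lowers a voltage by more than $3\sigma$, so the lower limits always hold and can be omitted.

Program (7) is a variant of the standard linear program for the sum of the largest entries of a vector, and it proves Theorem 3. Once $k$ strong laterals have a large scenario, it pays to lower the hub voltage, and this satisfies all small scenarios. If the sieve leaves fewer than $k$, the hub voltage returns to its limit. Every affected lateral then contributes its own support constraint.

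The jump in the number of support constraints also occurs when $N$ is much larger than $d$, as in [1]. For $k=1$, all solutions have $y=0$. These variables can be deleted, which leaves $d=L+1$. Appendix A shows that there is a single support constraint with probability at least $1-\beta$, while

$$P\big(\text{every proper sieve has }|S(G)|\ge d-1-R\big)\ \ge\ \Phi_1(\beta)-Le^{-\tilde N(1-p)/L}. \tag{8}$$

Take the values $d=100$, $N=2230$, $R=17$ and $\beta=10^{-3}$ from [1, Table I]. With probability at least $0.999$, the feeder shows one support constraint, as the example of [1] does. Yet with probability at least $0.999$, every proper sieve has 82 or more.

Several copies of the feeder show that the choice of rule in Theorem 4 matters.

**Proposition 1.** For every $\beta\in(0,1)$ there is an $m$ such that the following holds for every $L>m$ and all sufficiently large $N$. There is a linear program satisfying Assumption 1 whose solution with $N$ scenarios has exactly $m$ support constraints with probability at least $1-\beta$. However, removing from $N+1$ scenarios the one that lowers the cost most leaves at least $L$ support constraints, with probability at least $1-\beta$.

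The proof is in Appendix D. On the same program, cheapest insertion keeps $m$ support constraints except with probability at most $\beta(1+\ln(1/\beta))$.

## V. Conclusions

For scenario programs with unique, non-degenerate solutions, the best bound that a removal rule can offer for all guarantees is $\Phi_1(\beta)$, and cheapest insertion attains it. A small number of support constraints ensures only a few removals, however many variables the problem has. Past that point, on a radial feeder, every proper sieve can be unsafe.

Two questions remain open. We do not know whether the factor $1+R/k$ in (6) can be dropped for $k\ge2$. Nor do we know whether the sieve of Theorem 5 can be found by solving polynomially many programs.

## Appendix A. Proof of Theorem 3 and of (8)

We first solve (7) for an arbitrary index set $G$. Almost surely all values $u$ are distinct. Let $a_\ell$ and $b_\ell$ be the largest values in $G$ on the strong and the weak lateral $\ell$, or zero if there are none. For fixed $s$, the unique optimum is $y_\ell=(a_\ell-s)_+$ and $w_\ell=(b_\ell-s)_+$. The resulting cost has right derivative

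$$k-\tfrac12-\#\{\ell:a_\ell>s\}-\tfrac1{4L}\#\{\ell:b_\ell>s\}.$$

This is at most $-1/2$ if at least $k$ of the $a_\ell$ exceed $s$, and at least $1/4$ otherwise. So the solution is unique, and $s$ is the $k$-th largest $a_\ell$. There are two cases.

*Case 1: at least $k$ of the $a_\ell$ are positive.* Then $s>2$ and $w=0$. Every possible small scenario is satisfied, so $V(x_G)\le p$. The $k$ scenarios that attain the $k$ largest $a_\ell$ give the same solution on their own. Deleting one of them from $G$ strictly lowers $s+y_\ell=\max\{s,a_\ell\}$ on its lateral. The solution then changes, so the cost falls by (2). These $k$ scenarios are therefore the support constraints.

*Case 2: fewer than $k$ of the $a_\ell$ are positive.* Then $s=0$, $y=a$ and $w=b$, and the same formulas apply to every subset of $G$. The support constraints are the scenarios that attain the positive entries of $a$ and $b$. They give the same solution on their own. A new scenario is violated whenever its index $\ell$ does not occur in $G$, so $V(x_G)\ge1-|G|/L$.

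Thus Assumption 1 holds. Since $x_\emptyset=0$ violates every scenario, proper sieves exist by Theorem 4(a).

Take $L=\lceil\tilde N^2/\eta\rceil$. With probability at least $1-\eta$, the $\tilde N$ indices $\ell$ are distinct. Among $N$ scenarios, at least $k$ are large with probability $1-B_{N,k}(p)=1-\beta$. When both events occur, we are in Case 1. This proves (a).

Let $Y$ be the number of large scenarios among all $\tilde N$. A proper sieve in Case 1 keeps at least $k$ large scenarios. Its $R$ removed scenarios are violated, so they are large too, and $Y\ge k+R$. Hence every proper sieve is in Case 2 on the event $Y<k+R$, which has probability $\Phi_k(\beta)$. If the indices are also distinct, all $N$ kept scenarios are support constraints, and $V(x_G)\ge1-N/L\ge1-\eta$. This proves (b).

For (8), let $k=1$ and let $L$ be arbitrary. Case 1 holds as soon as one large scenario is present, which has probability $1-\beta$ among $N$ scenarios. As before, every proper sieve is in Case 2 when $Y\le R$. Except with probability $L(1-(1-p)/L)^{\tilde N}\le Le^{-\tilde N(1-p)/L}$, every weak lateral receives a scenario. At least $L-R$ of them still have one after the removal, and each of these contributes a support constraint. ∎

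## Appendix B. Proof of Theorem 4

Part (a) iterates an exchange argument that Matoušek used to connect the bases of LP-type problems [13]. Part (b) treats the insertion order as a sequence of statistically equivalent blocks [14], [15]. We identify the law of the last block by its moments, in the manner of [3].

*Part (a).* Call $G$ *closed* if $x_G$ violates every scenario outside $G$. Let $G^0$ be the set of scenarios that $x_\emptyset$ satisfies. While $G\subseteq G^0$, adding an element of $G^0$ leaves the cost unchanged, and adding any other element raises it, by (2). So the rule inserts $G^0$ first. If $|G^0|>N$, then $x_\emptyset$ violates fewer than $R$ scenarios and the output has $x_G=x_\emptyset$. Otherwise the rule reaches the closed set $G^0$, and it is enough to show that each further insertion keeps the set closed.

Let $G$ be closed and let $i$ be inserted. Suppose that $x_{G\cup\{i\}}$ satisfies some $j\notin G\cup\{i\}$. By the choice of $i$, we have $J(G\cup\{i\})\le J(G\cup\{j\})$. So (2) gives

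$$x_{G\cup\{i\}}=x_{G\cup\{j\}}=x_{G\cup\{i,j\}}.$$

Then neither $i$ nor $j$ is a support constraint of $G\cup\{i,j\}$, and non-degeneracy gives $J(G\cup\{i,j\})\le J(G)$. By (2), $x_{G\cup\{i\}}=x_G$. This is impossible, because $x_G$ violates $i$.

*Part (b).* Run the rule on the first $N$ labelled scenarios alone. It produces sets $\emptyset=G_0\subset\dots\subset G_N=\{1,\dots,N\}$. At step $m$, the *key* of a candidate $i$ is the pair formed by $J(G_{m-1}\cup\{i\})$ and its label. Keys are ordered lexicographically. Let $\kappa_m$ be the key of the scenario inserted at step $m$.

Call a further labelled scenario *late* if its key at step $m$ exceeds $\kappa_m$ for every $m\le N$. Let $q\in[0,1]$ be the probability that a new labelled scenario is late, conditional on the first $N$. This random variable does not depend on $R$.

Now run the rule on all $N+R$ scenarios. The two runs agree until one of the last $R$ scenarios has a key below $\kappa_m$, and at that step one of those scenarios is inserted. So the output is $\{1,\dots,N\}$ exactly when the last $R$ scenarios are all late. By independence, and by symmetry over the possible outputs,

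$$P\big((\delta^{(i)})_{i\in G}\in\mathcal E\big)=\binom{N+R}{R}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,q^R\big], \tag{9}$$

where the indicator is evaluated on the first $N$ scenarios.

Taking $\mathcal E=\Delta^N$ gives, for every $R$,

$$\mathbb E[q^R]=\binom{N+R}{R}^{-1}=\int_0^1v^R\,N(1-v)^{N-1}\,dv.$$

A law on $[0,1]$ is determined by its moments. Hence $q$ has density $N(1-v)^{N-1}$, whatever the program. In particular, $P(q>p)=\beta$ for $p=1-\beta^{1/N}$.

Pointwise, $(\mathbf 1_{\mathcal E}-\mathbf 1_{\{q>p\}})(q^R-p^R)\le0$. Taking expectations and using $P^N(\mathcal E)\le\beta$, we get $\mathbb E[\mathbf 1_{\mathcal E}q^R]\le\mathbb E[\mathbf 1_{\{q>p\}}q^R]$. So (9) is at most

$$\binom{N+R}{R}\int_p^1v^RN(1-v)^{N-1}dv=P(U>p)=\Phi_1(\beta),$$

where $U$ is the $(R+1)$-th smallest of $N+R$ independent uniform variables.

Finally, $-\ln(1-U)$ has the law of $\sum_{j=0}^RE_j/(N+R-j)$, with independent standard exponential variables $E_j$. Each denominator is at least $N$, and $-N\ln(1-p)=\ln(1/\beta)$. Therefore $P(U>p)\le P\big(\sum_{j=0}^RE_j>\ln(1/\beta)\big)$, which is the last expression in (5). ∎

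## Appendix C. Proof of Theorem 5

We use the skew form of Bollobás' theorem [16], [17]. Let $(T_a,W_a)$, $a=1,\dots,M$, be pairs of disjoint sets with $|T_a|\le k$ and $|W_a|\le r$. If $T_a\cap W_b\ne\emptyset$ whenever $a<b$, then $M\le\binom{k+r}{k}$.

Steps 2 and 3 are closely related to the sharp bound without removal in [11], and we claim no novelty for them.

*Step 1: bases.* Call an index set $T$ a *basis* if $|T|=k$, $S(T)=T$ and $x_T\in\mathcal A$. Let $W(T)$ be the set of scenarios in the sample that $x_T$ violates. We call $|W(T)|$ the *level* of $T$. For a basis $T$,

$$T\subseteq G,\quad G\cap W(T)=\emptyset\quad\Longrightarrow\quad x_G=x_T,\quad S(G)=T. \tag{10}$$

Indeed, $x_G=x_T$ by (2), and so $S(G)\subseteq T$. Non-degeneracy gives $J(S(G))=J(T)$, whereas every proper subset of $T$ has a lower cost.

Conversely, if $|S(G)|=k$ and $x_G\in\mathcal A$, then $T=S(G)$ is a basis. This is because $x_T=x_G$, and $J(T\setminus\{i\})\le J(G\setminus\{i\})<J(T)$ for each $i\in T$.

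It follows that, among $N$ scenarios, the event in the hypothesis occurs exactly when there is a basis of level zero, and that such a basis is unique. Among $N+R$ scenarios, a basis $T$ of level exactly $R$ gives the required sieve: remove $W(T)$.

*Step 2: counting.* List the bases of level at most $r$ as $T_1,T_2,\dots$, in order of non-increasing cost. Suppose that $a<b$ and $T_a\cap W(T_b)=\emptyset$. Then $x_{T_b}=x_{T_a}$ by (2). Applying (10) to $G=T_a\cup T_b$ gives $T_a=S(G)=T_b$, a contradiction. By the theorem quoted above, almost surely

$$\#\{\text{bases of level at most }r\}\le\binom{k+r}{k}. \tag{11}$$

*Step 3: bases of small risk are rare.* For $T=\{1,\dots,k\}$, let $F(v)=P(T\text{ is a basis and }V(x_T)\le v)$. Among $n$ scenarios, the level of $T$ is binomial with parameters $n-k$ and $V(x_T)$, conditional on the scenarios in $T$. The expectation of the left side of (11) is thus

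$$\binom nk\int_{[0,1]}B_{n-k,\,r+1}(v)\,dF(v). \tag{12}$$

For each $v$, this is at least $\binom nkF(v)B_{n-k,r+1}(v)$. Fix $v<v'<1$, put $r=\lfloor nv'\rfloor$, and let $n\to\infty$. The last factor tends to one, and $\binom{k+r}{k}/\binom nk\to(v')^k$. Letting $v'\downarrow v$ gives $F(v)\le v^k$, which also holds trivially at $v=1$.

Define two measures on $[0,1]$ by

$$d\mu=\binom Nk(1-v)^{N-k}\,dF(v),\qquad d\mu_0=\binom Nk(1-v)^{N-k}\,kv^{k-1}dv .$$

By Step 1, $\mu([0,1])\ge1-\beta$. By (4), $\mu_0([0,p])=1-B_{N,k}(p)=1-\beta$. The common weight is non-increasing and $F(v)\le v^k$, so $\mu([0,v])\le\mu_0([0,v])$ for all $v$. Subtracting,

$$\mu([0,1])\ge\mu_0([0,p]),\qquad\mu((v,1])\ge\mu_0((v,p])\quad\text{for }v\le p. \tag{13}$$

*Step 4: the bound (11) is nearly attained on average.* Let $C$ be the number of bases of level at most $R$ among $\tilde N$ scenarios. In $N-k+R$ Bernoulli trials there are at most $R$ successes exactly when at most $R$ successes precede the $(N-k)$-th failure. Therefore

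$$B_{\tilde N-k,\,R+1}(v)=(1-v)^{N-k}\sum_{j=0}^R\binom{N-k+j-1}{j}v^j .$$

By (12), $\mathbb E[C]=\int h\,d\mu$ for a polynomial $h$ with non-negative coefficients, namely the last sum times $\binom{\tilde N}{k}/\binom Nk$. Write

$$\int h\,d\mu=h(0)\,\mu([0,1])+\int_0^1h'(v)\,\mu((v,1])\,dv.$$

Applying (13) to both terms gives

$$\begin{aligned}\mathbb E[C]&\ge\int_0^ph\,d\mu_0=\sum_{j=0}^R k\binom{\tilde N}{k}\binom{\tilde N-k}{j}\int_0^pv^{k+j-1}(1-v)^{\tilde N-k-j}dv\\ &\overset{a)}{=}\sum_{j=0}^R\binom{k+j-1}{j}\big(1-B_{\tilde N,\,k+j}(p)\big)\ \overset{b)}{\ge}\ \binom{k+R}{k}\big(1-\Phi_k(\beta)\big).\end{aligned}$$

Here $a)$ is the identity between beta integrals and binomial tails. Step $b)$ uses $B_{\tilde N,k+j}\le B_{\tilde N,k+R}$ and $\sum_{j\le R}\binom{k+j-1}{j}=\binom{k+R}{k}$.

Let $\pi$ be the probability that no basis has level exactly $R$. By (11), we have $C\le\binom{k+R}{k}$ almost surely, and $C\le\binom{k+R-1}{k}$ on that event. Hence

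$$\mathbb E[C]\le\binom{k+R}{k}-\pi\binom{k+R-1}{k-1}.$$

Comparing the two bounds on $\mathbb E[C]$ yields $\pi\le\frac{k+R}{k}\,\Phi_k(\beta)$. ∎

## Appendix D. Proof of Proposition 1

Put $\tau=\ln(m/\beta)$, and choose $m$ so large that $e^{-\beta\tau}<\beta$. Take $m$ copies of (7) with $k=1$ and $p=m\tau/N$, and add their costs. Each scenario is assigned to a uniformly random copy. The program separates, so Assumption 1 holds.

Among $N$ scenarios, some copy lacks a large one with probability at most $m(1-\tau/N)^N\le\beta$. Otherwise there are exactly $m$ support constraints.

Now take $N+1$ scenarios and let $N\to\infty$. The numbers of large scenarios in the copies converge to independent Poisson variables with mean $\tau$. The probability that no copy has exactly one therefore tends to $(1-\tau\beta/m)^m\le e^{-\beta\tau}<\beta$. The probability that every weak lateral receives a scenario tends to one. So for large $N$, with probability at least $1-\beta$, some copy has exactly one large scenario and every weak lateral has a scenario.

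Removing the only large scenario of a copy lowers the cost by more than $1-\frac14=\frac34$. Any other removal lowers it by less than $\frac12$. The best removal therefore leaves a copy without large scenarios. That copy is in Case 2 of Appendix A, and has $L$ support constraints. ∎
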